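# Identifiable Switching Dynamical Systems with Infinitely Many Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability guarantees for deep switching dynamical systems assume finitely many regimes, although hidden velocities, unrecorded inputs and nonparametric priors all produce infinitely many. We allow the regime to take values in any space and to follow any law. The process noise is Gaussian, the regime means are bounded given the past, and one regime is nondegenerate. First, we prove that under any injective emission the latent state is an *algebraic* function of the state of every equivalent model. Second, for countably many regimes and continuous emissions, we prove that this function is affine, with no stickiness or separation assumption. Third, we show that affine identifiability fails for a continuum of regimes. It is restored by a completeness condition, and it holds for an arbitrary bounded hidden input at all coupling strengths outside a set of dimension zero. The main argument uses pluripotential theory in place of matching mixture components.

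## 1 Introduction

A switching dynamical system (SDS) explains a time series through a continuous latent state, seen through a nonlinear emission, and a hidden regime, which selects the dynamics. The regime stands for whatever moves the state without being visible in the current frame. There is seldom a reason for it to take finitely many values. A ball in a video has a continuum of velocities, a neural population receives unrecorded input, and Bayesian nonparametric SDSs have countably many regimes by design (Fox et al., 2011; Geadah et al., 2024).

A learned state can be interpreted only if the data determine it. Balsells-Rodas et al. (2026b) describe the available guarantees as a trade-off between restricting the emission and restricting the dynamics. They obtain affine identifiability for diffeomorphic emissions when there are finitely many sticky, well-separated regimes. Their proof isolates the Gaussian components by inverting a finite matrix. With an unrestricted regime this route is closed: the predictive densities are arbitrary Gaussian convolutions, and the latent priors can approximate every stochastic process.

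This paper determines how much identifiability survives when regime means are bounded.

- For **any regime space**, one nondegenerate regime reduces the ambiguity from arbitrary measurable maps to algebraic maps. The competing model needs only Gaussian process noise and an injective emission.
- For **countably many regimes**, the ambiguity is affine. The regime means and their number, finite or infinite, are identified.
- For a **continuum of regimes**, non-affine algebraic ambiguities occur. We give conditions that exclude them, one of which holds at almost every value of a single scalar parameter.

**Related work.** Nonlinear latent variable models are unidentifiable without further structure (Hyvärinen and Pajunen, 1999). Auxiliary variables supply such structure (Khemakhem et al., 2020), as do independent source processes (Hälvä et al., 2021). Piecewise affine emissions allow finite mixture priors (Kivva et al., 2022; Wu, 2026) and finite switching priors (Balsells-Rodas et al., 2024, 2026a). Hulsman et al. (2026) treat finitely many regimes with an observed state. For general smooth emissions, González Laiz et al. (2025) and Tolle et al. (2026) treat one Gaussian regime. The closest work is Balsells-Rodas et al. (2026b), whose model and nondegeneracy condition are our starting point. Table 1 compares these settings.

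Our algebraicity proof adapts the auxiliary-function method of Siegel (1955) and is related to the growth criteria of Sadullaev (1982) and Bost (2001). The comparison of phases in the countable case is in the spirit of Beurling and Helson (1953).

*Table 1: Identifiability of the latent state.*

| Result | Emission | Regimes | Main conditions | Ambiguity |
|---|---|---|---|---|
| Balsells-Rodas et al. (2024, 2026a) | piecewise affine | finite | analytic transitions | affine |
| Tolle et al. (2026) | $C^1$ embedding | one | nondegeneracy | affine |
| Balsells-Rodas et al. (2026b) | diffeomorphism | finite | nondegeneracy, stickiness, separation | affine |
| Theorem 3.1 | Borel injection | arbitrary | nondegeneracy, bounded means | algebraic |
| Theorem 3.2 | closed embedding | countable | nondegeneracy, bounded means | affine |
| Theorem 3.5(i)–(ii) | Borel injection | arbitrary | nondegeneracy, bounded means, completeness or generic coupling | affine |

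## 2 Switching Dynamical Systems with General Regimes

A model $\theta$ generates observations $x_{1:T}$ from latent states $z_t\in\mathbb R^m$. Every model in this paper satisfies the next two assumptions.

**Assumption A1 (Emission model).** We have $x_t=f(z_t,\varepsilon_t)$, where $f:\mathbb R^m\times\mathbb R^d\to\mathbb R^{d_x}$ is Borel and injective, and $d\ge0$. The noises $\varepsilon_t$ are i.i.d. and independent of the latent process.

**Assumption A2 (Gaussian process noise).** For $t\ge2$,
$$z_t=y_t+\xi_t,\qquad \xi_t\sim\mathcal N(0,\Sigma),\qquad \Sigma\succ0,$$
where $\xi_t$ is independent of $(y_t,z_{1:t-1})$.

The mean $y_t$ is otherwise arbitrary. In an SDS it equals $m_{s_t}(z_{t-1})$, and the regime $s_t$ may depend on the whole history. Finitely many regime-dependent covariances $\Sigma_k$ also fit A2: choose $\Sigma\preceq\Sigma_k$ for all $k$ and move the remaining noise into $y_t$.

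Fix a time $2\le t\le T$. Write $u=x_{1:t-1}$ for the observed past and $\mu_u$ for the law of $y_t$ given $u$.

**Identifiability desiderata.** Models $\theta,\theta'$ are *equivalent* if they give the same law to $x_{1:T}$. Primes denote quantities of $\theta'$, whose dimensions and noise laws may differ from those of $\theta$. By A1, both $z_t$ and $z_t'$ are measurable functions of $x_t$, so they can be compared pointwise.

**Definition 2.1.** The state $z_t$ is an *algebraic function* of $z'_t$ if there are nonzero real polynomials $P_1,\dots,P_m$ with $P_i(z_t',z_{t,i})=0$ almost surely. It is an *affine function* of $z'_t$ if $z_t=Az_t'+b$ almost surely.

The laws of $x_2,\dots,x_T$ have the same null sets, so either relation extends to all these times. In the affine case $A$ has rank $m$, because $z_t$ has a density.

## 3 Identifiability Theory for Infinitely Many Regimes

The results come in three stages.

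1. **Arbitrary regimes** give algebraic identifiability (Section 3.1).
2. **Countably many regimes** give affine identifiability and recovery of the regimes (Section 3.2).
3. **A continuum of regimes** requires a further condition for affine identifiability (Section 3.3).

Complete proofs are in the appendices.

### 3.1 Latent Space Identifiability up to Algebraic Maps

**Assumption A3 (Bounded means).** Almost surely, $\mu_u$ has compact support.

**Assumption A4 (One nondegenerate regime).** There is a measurable function $h$ such that the measure $\Pr(y_t=h(u),\ h(u)\in\cdot\,)$ is not singular with respect to Lebesgue measure on $\mathbb R^m$.

**Theorem 3.1.** *Let $\theta$ satisfy A3–A4, and let $\theta'$ be any equivalent model. Then $m'\ge m$, and $z_t$ is an algebraic function of $z_t'$.*

*Proof sketch* (Appendix A).

**I.** The conditional expectations $\mathbb E[g(u)\mid x_t]$ are ratios of entire functions in either latent coordinate system. Hence $(z_t,z_t')$ lies on a complex analytic set $\Gamma$.

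**II.** The nondegenerate regime supplies about $N^m$ such functions that behave like polynomials of degree $O(N)$ in both systems.

**III.** Counting dimensions gives an almost exact polynomial relation between these functions and a high power of $z_i$. As $N\to\infty$, the relation bounds both the number of sheets of $\Gamma$ and their growth. This forces $\Gamma$ to be algebraic.

**Understanding A3–A4.** For an SDS with a shared covariance, A3 holds if $\sup_s|m_s(z)|<\infty$ for each $z$. Assumption A4 holds if $z_{t-1}$ has a density and some regime of positive probability has an analytic mean whose Jacobian is nonsingular at one point. This is the nondegeneracy condition of Balsells-Rodas et al. (2026b). That regime may be arbitrarily rare and may overlap with all the others. Some such condition is needed, since an i.i.d. Gaussian state can be changed by any measure-preserving bijection.

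### 3.2 Identifying Countably Many Regimes

**Assumption A5 (Continuous emission).** The map $f$ is continuous and proper, and $\varepsilon_t$ has support $\mathbb R^d$.

**Assumption A6 (Countable regimes).** Almost surely, $\mu_u$ is carried by a countable set.

Every homeomorphism onto $\mathbb R^{d_x}$ is proper, so A5 covers normalising flows.

**Theorem 3.2.** *Let $\theta,\theta'$ be equivalent models that both satisfy A3–A6. Then $m=m'$, and there are an invertible $A$ and a vector $b$ such that $\Sigma=A\Sigma'A^\top$ and $z=Az'+b$ whenever $f(z,\varepsilon)=f'(z',\varepsilon')$.*

*Proof sketch* (Appendix B). By Theorem 3.1, the change of coordinates has a fractional power series at infinity. We continue it to imaginary arguments, where each regime becomes a pure oscillation. Matching the oscillations shows that the map is affine on an open set. What remains is a periodic homeomorphism fixing an open set, and such a map is the identity.

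**Corollary 3.3.** *In Theorem 3.2, suppose that both models have $y_\tau=m_{s_\tau}(z_{\tau-1})$ with countably many distinct analytic means. Suppose also that every regime has positive probability at time $t$ and that $z_{t-1}$ has a density. Then there is a bijection $\pi$ between the regime sets such that*
$$m_k(Az'+b)=Am'_{\pi(k)}(z')+b,\qquad \Pr(s_t=k\mid u)=\Pr{}'(s_t=\pi(k)\mid u).$$
*Suppose further that $T>t$ and that both models switch by recurrent Markov matrices $Q(z)$, $Q'(z')$. These agree almost everywhere after alignment, provided that no bounded $c=(c_j)$ other than $c=0$ a.e. satisfies $\sum_j\Pr(s_t=j\mid z_{1:t})\,c_j(z_t)=0$ almost surely.*

Theorem 3.2 applies with $T=2$ and assumes nothing about the switching mechanism. The regime means may be dense in a ball, so no regime needs to be isolated or to dominate a tail.

### 3.3 A Continuum of Regimes: Resolving the Algebraic Indeterminacy

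Countability cannot be dropped from Theorem 3.2, and "algebraic" cannot be replaced by "affine" in Theorem 3.1.

**Theorem 3.4.** *Identify $\mathbb R^2$ with $\mathbb C$. There are equivalent models with $m=m'=2$, both satisfying A3–A5 with $\Sigma=\Sigma'=I$, whose states are related by*
$$z_t'=\frac{|z_t|^4+i}{|z_t|^4-i}\;z_t .$$

Appendix C gives the construction. Radius-dependent rotations are a classical source of unidentifiability for a single Gaussian (Hyvärinen and Pajunen, 1999). Here one survives in the presence of a nondegenerate regime, because the other regimes compensate exactly for its distortion.

The following conditions rule out such compensation. They concern the true model only.

**Theorem 3.5.** *The state $z_t$ is an affine function of the state of every equivalent model, of any dimension, in each of the following cases.*

*(i) **Completeness.** A3–A4 hold, and no nonzero bounded real-analytic function $k$ satisfies $\mathbb E[k(y_t)\mid u]=0$ almost surely.*

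*(ii) **Generic coupling.** We have $t=2$ and $y_2=h(z_1)+\vartheta s_2$. The joint law of $(z_1,s_2)$ is fixed, $s_2\in\mathbb R^m$ is bounded, and the law of $h(z_1)$ is not singular. The scalar $\vartheta$ lies outside a set of Hausdorff dimension zero that depends only on this joint law, $h$ and $\Sigma$.*

*(iii) **Finitely many covariances.** There are finitely many regimes, with transitions $\mathcal N(m_k(z_{t-1}),\Sigma_k)$. The state $z_{t-1}$ has a density, and some $m_{k_0}$ is analytic with a nonsingular Jacobian at one point. For $q=(\Pr(s_t=k\mid u))_k$, the matrix $\mathbb E[qq^\top\mid z_{t-1}]$ is invertible with positive probability.*

*Proof sketch* (Appendix D). A second branch or a pole of the algebraic map would bound every linear combination of predictive densities on one region by its size on another. Each condition excludes such a bound, so the map is polynomial. Gaussian tails then force it to have degree one.

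**Understanding (i)–(iii).** Condition (i) is a weak form of the completeness used in instrumental variable models (Newey and Powell, 2003). Condition (ii) allows any dependence between the hidden input and the state, and no regime needs positive probability. With $h(z)=z$ it describes a moving ball with a continuum of hidden velocities.

The matrix condition in (iii) is a positive-probability form of what Balsells-Rodas et al. (2026b) derive from stickiness and transition separation. Given this condition, their covariance separation assumption is unnecessary, and affine recovery holds even against competitors with infinitely many regimes.

## 4 Conclusions

Gaussian process noise, bounded means and one nondegenerate regime determine the latent state up to an algebraic map, whatever the regime space. The map is affine for countably many regimes. For a continuum it can be nonlinear, but completeness or generic coupling restores affine identifiability.

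**Limitations.** The results concern population laws and use exact Gaussianity. They give no estimation rates. Assumption A3 amounts to a covariance shared across regimes, and we treat distinct covariances in the true model only when there are finitely many regimes. The emission must be injective, so occlusion is not covered.

# Appendix

## A Proof of Theorem 3.1

**Notation.** After linear changes of coordinates, both models have identity noise covariance. The product $z\cdot y=\sum_i z_iy_i$ is bilinear, $\phi$ is the standard Gaussian density extended to complex arguments, and $\|F\|_K=\sup_K|F|$. For a complex-valued $g\in L^2(u)$, define the entire function
$$p_g(z)=\mathbb E[g(u)\phi(z-y_t)]=e^{-z\cdot z/2}\,\mathbb E[g(u)\phi(y_t)e^{z\cdot y_t}],\qquad |p_g(z)|\le\|g\|\,e^{|z|^2/2}.\tag{1}$$
Thus $p:=p_1$ is the density of $z_t$.

We use the following standard facts about plurisubharmonic (psh) functions and analytic sets (Hörmander, 1994, Chapters 3–4; Chirka, 1989, Chapter 1).

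**(F1)** The maximum of a psh function over concentric spheres of radius $r$ is convex in $\log r$. A sequence of psh functions on $\mathbb C^k$ that is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ and a.e. to a psh function that is finite a.e.

**(F2)** The common zero set of any family of entire functions is analytic, with a locally finite family of irreducible components. A holomorphic map of generic rank below $k$ sends a component into a countable union of complex manifolds of dimension below $k$. Compact analytic subsets of $\mathbb C^k$ are finite.

**(F3)** Near an isolated point of a fibre, the projection of a pure $k$-dimensional analytic set to $\mathbb C^k$ is a finite branched covering of an open set. For holomorphic $P$, the maximum of $\log|P|$ over the fibres of this covering is psh.

### A.1 The complex correspondence

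Define
$$\mathcal Z=\{(z,z')\in\mathbb C^m\times\mathbb C^{m'}:\ p_g(z)\,p'(z')=p'_g(z')\,p(z)\ \text{ for all }g\}.\tag{2}$$
Let $\Gamma$ be the union of those irreducible components of $\mathcal Z$ whose two projections have generic ranks $m$ and $m'$. On a dense open subset of $\Gamma$, both projections are submersions and $p(z)p'(z')\ne0$.

**Lemma A.1.** *Every law on $\mathcal Z\cap\mathbb R^{m+m'}$ with absolutely continuous marginals is carried by $\Gamma$. The law of $(z_t,z_t')$ is of this kind.*

*Proof.* By (F2), each of the other components has a projection contained in countably many proper complex submanifolds. These meet the real space in a null set, which proves the first claim.

By A1 and Bayes' rule, $\mathbb E[g(u)\mid x_t]$ equals both $p_g(z_t)/p(z_t)$ and $p'_g(z'_t)/p'(z'_t)$ almost surely. Apply this to a countable dense set of $g$ and use (1). ∎

### A.2 One nondegenerate regime gives many test functions

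Call $\theta$ **rich** if there are $c,C>0$ and a ball $\mathbb B\subset\mathbb C^m$ centred at $0$ with the following property. For infinitely many $N$ there is a subspace $G_N\subset L^2(u)$ with
$$\dim G_N\ge cN^m,\qquad \|g\|\le N^{CN}\|p_g\|_{\mathbb B}\quad(g\in G_N).\tag{3}$$

**Lemma A.2.** *A3–A4 imply that $\theta$ is rich.*

*Proof.* By countable additivity there are $a,B>0$ such that, for the event
$$E=\{\mu_u(\{h(u)\})\ge a,\ \operatorname{supp}\mu_u\subset[-B,B]^m\},$$
the measure $\Pr(E,\ h(u)\in\cdot\,)$ is not singular. It therefore dominates a multiple of Lebesgue measure on a set of positive measure.

For odd $N$, divide $[-B,B]^m$ into $N^m$ equal cubes with centres $v_i$. Let $E_i$ be the part of $E$ on which $h(u)$ lies in cube $i$. For some $c_1>0$, at least $c_1N^m$ indices have $\Pr(E_i)\ge c_1N^{-m}$, and we keep only these. Put
$$g_i=1_{E_i}/\Pr(E_i),\qquad \nu_i(dy)=\phi(y)\,\mathbb E[g_i\,\mu_u(dy)].$$
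The measure $\nu_i$ is supported in $[-B,B]^m$ and has mass at most one. Its mass in cube $i$ is bounded below independently of $i$ and $N$.

The Chebyshev polynomial satisfies $|T_N(s)|=|\sin(N\arcsin s)|$. Hence the polynomial $\kappa(s)=(T_N(s)/(Ns))^2$ lies between $0$ and $\min(1,(Ns)^{-2})$ on $[-1,1]$, and is at least $4/\pi^2$ for $|s|\le1/N$. Set
$$K_j(y)=\prod_{l=1}^m\kappa\Big(\frac{y_l-v_{j,l}}{2B}\Big),\qquad k_{ij}=\int K_j\,d\nu_i .$$
Then $k_{ij}\ge0$, $k_{ii}\ge a_1>0$ and $\sum_jk_{ij}\le a_2$, with $a_1,a_2$ independent of $N$.

We select a submatrix at random, as in Bourgain and Tzafriri (1987). Keep each index independently with probability $\delta=a_1/(4a_2)$. By Markov's inequality, a kept row has kept off-diagonal sum at most $a_1/2$ with probability at least $1/2$. So some set $I$ with $|I|\ge\delta c_1N^m/2$ satisfies $\sum_{j\in I\setminus\{i\}}k_{ij}\le a_1/2$ for all $i\in I$.

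For $g=\sum_{i\in I}\alpha_ig_i$, diagonal dominance gives
$$\sum_{j\in I}\Big|\sum_{i\in I}\alpha_ik_{ij}\Big|\ge\frac{a_1}2\sum_{i\in I}|\alpha_i|\ge c_2N^{-m/2}\|g\|.$$
By (1), the inner sum equals $K_j(\partial)[e^{z\cdot z/2}p_g](0)$. The polynomial $K_j$ has degree at most $2mN$ and coefficients of size $e^{O(N)}$. Cauchy's estimates on the unit ball therefore bound the inner sum by $e^{O(N)}(2mN)!\,\|p_g\|_{\mathbb B}$. This proves (3). ∎

### A.3 Richness forces algebraicity

**Proposition A.3.** *Let $\theta$ be rich and $\theta'$ equivalent to it.*

*(a) There is $M$ such that, for a.e. $z'\in\mathbb C^{m'}$, at most $M$ points $z$ satisfy $(z,z')\in\mathcal Z$ and $p(z)\ne0$.*

*(b) The set $\Gamma$ is algebraic of pure dimension $m'$. For each $i$, a nonzero polynomial $P_i(z',z_i)$ vanishes on it.*

*Proof.* Write $\lambda(z)=\log(2+|z|)$.

**Step I: growth in both coordinate systems.** Let $g\in G_N$ have $\|p_g\|_{\mathbb B}\le1$. There is a constant $C_1$ such that, on each compact set and for large $N$,
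$$\log|p_g(z)|\le C_1N\lambda(z),\qquad \log|p_g'(z')|\le C_1N\lambda(z').\tag{4}$$
Indeed, (1) and (3) bound both logarithms by $O(N\log N)$ on balls of radius $\sqrt N$ with any fixed centre. Interpolating between $\mathbb B$ and such a ball by (F1) gives the first inequality.

For the second, take a local section of $\Gamma$ over a small ball in $\mathbb C^{m'}$, with $p\neq0$ along it. By (2) and the first inequality, $\log|p_g'|\le O(N)$ on that ball. Interpolate again.

**Step II: an auxiliary function.** Fix a nonconstant affine function $\ell$ on $\mathbb C^m$ and an integer $H\ge2C+5$. Put $D=\lceil H^m/c\rceil$ and $n=\lfloor N/D\rfloor$. Since $(D+1)\dim G_N>(HN)^m$, there are $g_0,\dots,g_D\in G_N$, not all zero, such that
$$F_N=\sum_{j=0}^D\ell^{\,jn}p_{g_j}$$
vanishes to order $HN$ at the origin. Normalise so that $\max_j\|p_{g_j}\|_{\mathbb B}=1$.

On $|z|\le\sqrt N$ we have $|F_N|\le e^{O(N)}N^{(C+1/2)N}$. The Schwarz lemma gains the factor $(|z|/\sqrt N)^{HN}$. Hence, for each fixed $z$ and large $N$,
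$$|F_N(z)|\le N^{-N}.\tag{5}$$

**Step III: passing to the limit.** By (4) and (F1), pass to a subsequence along which each $n^{-1}\log|p'_{g_j}|$ either tends to $-\infty$ locally uniformly or converges a.e. to a psh function $w_j\le C_2\lambda$. Let $\mathcal J$ be the set of indices of the second kind.

The set $\mathcal J$ is nonempty. We may assume that one fixed $j$ has $\|p_{g_j}\|_{\mathbb B}=1$ throughout. If $j\notin\mathcal J$, then (2) and a local section of $\Gamma$ over $\mathbb C^m$ show that $n^{-1}\log|p_{g_j}|\to-\infty$ on an open set. By (F1) this holds locally uniformly on $\mathbb C^m$, contradicting the normalisation.

Take $z'$ at which all these limits hold and every $w_j$, $j\in\mathcal J$, is finite. Let $(z,z')\in\mathcal Z$ with $p(z)\ell(z)\ne0$. By (2) and (5),
$$\sum_j\ell(z)^{jn}p'_{g_j}(z')=F_N(z)\,\frac{p'(z')}{p(z)}=O(N^{-N}).$$
No single term can be exponentially larger than all the others. So the maximum of $j\log|\ell(z)|+w_j(z')$ over $\mathcal J$ is attained twice, and
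$$\log|\ell(z)|=\frac{w_j(z')-w_k(z')}{k-j}\quad\text{for some }j\ne k\text{ in }\mathcal J.\tag{6}$$

Apply this to the $3m$ functions $\ell=z_l$, $z_l-1$ and $z_l-i$, for $1\le l\le m$. A complex number is determined by its distances to $0$, $1$ and $i$. Thus (6) leaves boundedly many choices for $z$, which proves (a).

Let $w$ be the sum of all the limits $w_j$ obtained for these $3m$ functions. Each term $C_2\lambda-w_j$ is nonnegative, and $|w_j-w_k|$ is at most the sum of two such terms. At the points counted in (a), (6) therefore gives
$$\lambda(z)+w(z')\le C_3\lambda(z').\tag{7}$$

**Step IV: the sheets of $\Gamma$.** A component of dimension above $m'$ would have infinite fibres over an open set, contrary to (a). So $\Gamma$ has pure dimension $m'$.

Call a point of $\Gamma$ *unramified* if $\Gamma$ is locally a holomorphic graph over $z'$ there. The other points form a nowhere dense analytic subset. By (a), each fibre contains at most $M$ unramified points. Choose $z_0'$ where their number is largest. Over a small ball about $z_0'$, the corresponding graphs $\chi^{(1)},\dots,\chi^{(M_0)}$ contain all unramified points. By density, they contain all of $\Gamma$ over that ball.

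Inequality (7) holds everywhere on $\Gamma$. Its left side is psh and its right side is continuous, so the sub-mean inequality extends it to every unramified point. Any other point is the centre of a holomorphic disc in $\Gamma$ whose remaining points are unramified, and the same argument applies on this disc.

**Step V: a polynomial that vanishes on $\Gamma$.** Fix a coordinate $i$. For a polynomial $P(z',z_i)$ of degree at most $k\ge1$, put
$$W(z,z')=\log|P(z',z_i)|+(k+1)w(z'),\qquad V(z')=\sup_{z:(z,z')\in\Gamma}W(z,z'),$$
with $\sup\emptyset=-\infty$. Setting $C_4=1+2C_3$, inequality (7) gives
$$W(z,z')\le C_P+C_4k\,\lambda(z')-\lambda(z)\quad\text{on }\Gamma.\tag{8}$$

We claim that $V$ is psh or identically $-\infty$. By (8), points with $z'$ bounded and $W$ bounded below stay in a compact set. Since $\Gamma$ is closed, $V$ is upper semicontinuous. If $V(z')>-\infty$, then $w(z')>-\infty$, so the fibre over $z'$ is bounded by (7) and hence finite. Apply (F3) at a point of the fibre where $W$ is largest. This gives a psh function near $z'$ that lies below $V$ and agrees with it at $z'$. The local sub-mean inequality for $V$ follows.

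Put $e=\lfloor C_4k\rfloor+1$. Requiring each $P(z',\chi^{(j)}_i(z'))$ to vanish to order $e$ at $z_0'$ imposes $O(k^{m'})$ linear conditions. The space of polynomials has dimension of order $k^{m'+1}$, so for large $k$ some $P\ne0$ satisfies them.

For this $P$, the maximum of $V$ on $|z'-z_0'|=r$ is at most $e\log r+O(1)$ as $r\to0$. By (8), it is at most $C_4k\log r+O(1)$ as $r\to\infty$. Since $e>C_4k$, convexity in $\log r$ forces $V\equiv-\infty$. As $w$ is finite a.e., $P$ vanishes on $\Gamma$.

Finally, the algebraic set $\{P_1=\dots=P_m=0\}$ has finite fibres outside a hypersurface in $\mathbb C^{m'}$. A component of this set that contains a component of $\Gamma$ therefore has dimension $m'$ and equals it. This proves (b). ∎

**Proof of Theorem 3.1.** Combine Lemmas A.1–A.2 with Proposition A.3, and replace each $P_i$ by a nonzero real or imaginary part. The set $\Gamma$ has dimension $m'$ and projects with rank $m$, so $m'\ge m$. ∎

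## B Proofs of Theorem 3.2 and Corollary 3.3

Write $L=(p_g/p)_g$ for the family of meromorphic ratios. Put $\nu_u=\phi\,\mu_u$ and $\hat\nu_u(z)=\int e^{z\cdot y}\nu_u(dy)$. The density of $z_t$ given $u$ is $e^{-z\cdot z/2}\hat\nu_u(z)$.

**Step I: an algebraic homeomorphism.** By A5, both emissions are homeomorphisms onto the support of $x_t$. Thus $z'$ is a continuous function of $(z,\varepsilon)$. Theorem 3.1, with the models exchanged, gives relations $P_i(z,z'_i)=0$, which hold everywhere by continuity.

For $z$ outside a proper algebraic set, the map $\varepsilon\mapsto z'$ is continuous and takes finitely many values, so it is constant. By continuity, $z'=\psi(z)$ for all $z$. By symmetry, $m=m'$ and $\psi$ is a homeomorphism of $\mathbb R^m$. It satisfies $L=L'\circ\psi$. For a.e. $u$, it carries the conditional law of $z_t$ to that of $z_t'$.

**Step II: expansion at infinity.** Take the $P_i$ squarefree. Let $\Delta(z)$ be the product of their leading coefficients and discriminants in the last variable. Choose a small complex ball $\Omega$ with real centre, on whose closure the top-degree part of $\Delta$ has no zero.

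For $z=\rho\omega$, the roots of the $P_i$ form a finite unramified covering of $\{|\rho|>\rho_0\}\times\Omega$ and grow polynomially in $\rho$. By continuity, $\psi$ follows one branch when $\rho>\rho_0$ and $\omega$ are real. Hence, for some positive integer $\kappa$,
$$\psi(\rho\omega)=\sum_{a\in\kappa^{-1}\mathbb Z,\ a\le a_0}\rho^a\psi_a(\omega).\tag{9}$$
The series converges on the $\kappa$-fold cover of $\{|\rho|>\rho_0\}$. Each $\psi_a$ is holomorphic, real at real points, and homogeneous of degree $a$.

Put $r(z)=(z\cdot z-\psi(z)\cdot\psi(z))/2$ and $J=\pm\det D\psi$, with the sign that makes $J$ positive on the real cone. For a.e. $u$, the change of variables formula gives
$$\hat\nu_u(z)=J(z)\,e^{r(z)}\,\hat\nu'_u(\psi(z)).\tag{10}$$
Along each real ray, $J$ is a nonzero fractional power series, so $\log J=O(\log\rho)$. By A3, (10) then yields $|r|=O(|z|+|\psi|)$. It follows that $\psi=O(\rho)$ and $r=O(\rho)$.

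We may therefore take $a_0=1$ and write $r=\sum_{a\le1}\rho^ar_a(\omega)$. The function $J$ is bounded. Identity (10) and the relation $L=L'\circ\psi$ persist under continuation in $\rho$ and $\omega$.

**Step III: the leading term is invertible.** By A4, there are histories $u_0,\dots,u_m$ satisfying (10) whose measures $\nu_{u_j}$ have affinely independent atoms $v_0,\dots,v_m$. By A6, choose a real $\omega\in\Omega$ such that $y\mapsto\omega\cdot y$ is injective on the atoms of each $\nu_{u_j}$.

Suppose that $D\psi_1(\omega)\eta=0$ for a real $\eta\ne0$, and put $c=Dr_1(\omega)\eta$. Let $\tau\to\infty$ and $R=\tau^{1-1/(2\kappa)}$. For $z=i\tau\omega+s\eta$ with complex $|s|\le R$, the expansions give
$$\psi(z)=i\tau\psi_1(\omega)+o(R),\qquad r(z)=i\tau r_1(\omega)+cs+o(R).$$
Consider $H_\tau(s)=e^{-cs}\hat\nu_{u_j}(i\tau\omega+s\eta)$. By (10) and A3, $\log|H_\tau|\le o(R)$ on $|s|\le R$. On the imaginary axis, $|H_\tau|\le1$.

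In a half-disc of radius $R$, the semicircle has harmonic measure $O(1/R)$ from a fixed point. Hence $\limsup_\tau|H_\tau(s)|\le1$ for each real $s$. Averaging $H_\tau(s)e^{-i\tau\omega\cdot v_j}$ over $\tau$ isolates one atom and gives
$$\nu_{u_j}(\{v_j\})\,e^{s(\eta\cdot v_j-c)}\le1\qquad(s\in\mathbb R).$$
So $\eta\cdot v_j=c$ for all $j$, contradicting affine independence. Thus $D\psi_1(\omega)$ is invertible. Shrink $\Omega$ around $\omega$ so that $\psi_1$ is biholomorphic on it.

**Step IV: the leading term determines the series.** We claim that any series $\tilde\psi$ of the form (9), with the same leading term $\rho\psi_1$ and with $L'\circ\tilde\psi=L$, equals $\psi$.

Otherwise, let $a<1$ be the largest exponent at which they differ. For large real $\rho$, solve $\psi(\rho\varphi_\rho(\omega))=\tilde\psi(\rho\omega)$ on a smaller ball. The solution is holomorphic and satisfies, uniformly,
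$$\varphi_\rho(\omega)=\omega+\rho^{a-1}(X(\omega)+o(1)),\qquad X=(D\psi_1)^{-1}(\tilde\psi_a-\psi_a)\not\equiv0 .$$
Its $k$-th iterate is $\omega+k\rho^{a-1}(X(\omega)+o(1))$, and $L(\rho\varphi_\rho(\omega))=L(\rho\omega)$. For large $\rho$, every point in some complex open set therefore shares its value of $L$ with $M$ other points. This contradicts Proposition A.3(a) for the pair $(\theta,\theta)$.

Apply the claim to the series obtained by continuing $\rho$ once around the origin. Its coefficients are $e^{2\pi ia}\psi_a$. Hence only integer exponents occur in $\psi$, and therefore in $r$ and $J$.

**Step V: matching the regimes.** Evaluate (10) at $z=i\tau\omega$, with $\omega$ in a real ball $U\subset\Omega$. Put $J_0=|\det D\psi_1|$. As $\tau\to\infty$, uniformly on $U$,
$$\sum_y\nu_u(\{y\})e^{i\tau\omega\cdot y}=\sum_{y'}\nu_u'(\{y'\})\,J_0\,e^{r_0+\psi_0\cdot y'}\,e^{i\tau(r_1+\psi_1\cdot y')}+o(1).$$
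All phases are real-analytic and homogeneous of degree one in $\omega$, so a constant difference of phases is zero. On each side, distinct atoms have distinct phases. For a nonconstant real-analytic $\Phi$, the Riemann–Lebesgue lemma gives $e^{i\tau\Phi}\to0$ weakly on $U$.

Multiply by the conjugate of any one oscillation and take weak limits. Both sums converge absolutely and uniformly. We obtain a bijection $y\leftrightarrow y'$ between the atoms such that, for all $\omega\in U$,
$$\omega\cdot y=r_1(\omega)+\psi_1(\omega)\cdot y',\qquad \nu_u(\{y\})=\nu_u'(\{y'\})\,J_0(\omega)\,e^{r_0(\omega)+\psi_0(\omega)\cdot y'}.\tag{11}$$

Apply the first identity to $v_0,\dots,v_m$ and subtract. This shows that $\psi_1(\omega)=\Lambda\omega$ with $\Lambda$ invertible, that $r_1(\omega)=c_0\cdot\omega$, and that $y=\Lambda^\top y'+c_0$. In particular, the partners of the $v_j$ are affinely independent. The second identity then shows that $\psi_0=b_0$ and $J_0e^{r_0}=\gamma$ are constant. Summing over atoms gives, for a.e. $u$,
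$$\hat\nu_u(z)=\gamma\, e^{c_0\cdot z}\,\hat\nu_u'(\Lambda z+b_0).$$
Hence $L(z)=L'(\Lambda z+b_0)$. By Step IV, $\psi(z)=\Lambda z+b_0$ on the far part of the cone. Since $r=O(\rho)$, the matrix $\Lambda$ is orthogonal.

**Step VI: from the cone to the whole space.** The homeomorphism $\varphi=\Lambda^{-1}(\psi-b_0)$ preserves $L$ and Lebesgue null sets, and it is the identity on an open set.

Apply Lemma A.1 and Proposition A.3(b) to the pair $(\theta,\theta)$ and to the laws of $(\varphi^k(z_t),z_t)$. The same polynomials serve for every $k$, so the orbits of almost all real points have uniformly bounded size. Some power of $\varphi$ is therefore the identity a.e., and by continuity everywhere.

Newman's theorem (1931) states that a periodic homeomorphism of a connected manifold that fixes a nonempty open set pointwise is the identity. So $\psi(z)=\Lambda z+b_0$ everywhere. Undoing the normalisation of the covariances proves Theorem 3.2. ∎

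**Proof of Corollary 3.3.** Align the coordinates, so that $z=z'$ and $\Sigma=\Sigma'$. Gaussian convolution is injective, so $\mu_u=\mu'_u$ at every time.

With positive probability, $m_k(z_{t-1})$ is an atom of $\mu_u$. By countability, it equals $m'_{k'}(z_{t-1})$ with positive probability for one fixed $k'$. Analyticity gives $m_k=m'_{k'}$, and symmetry gives the bijection. For a.e. $z$ the values $m_k(z)$ are distinct, so the masses of the atoms identify the predictive regime probabilities.

Bayes' rule then identifies $\Pr(s_t=j\mid z_{1:t})$. Finally,
$$\Pr(s_{t+1}=k\mid z_{1:t})=\sum_j\Pr(s_t=j\mid z_{1:t})\,Q_{jk}(z_t).$$
Apply the stated condition to each column of $Q-Q'$. ∎

## C Proof of Theorem 3.4

For $z\in\mathbb C^2$ put $\zeta=z\cdot z$, and let $R_\alpha$ be rotation by the angle $\alpha$. The map in the theorem extends to the rational map
$$\psi(z)=R_{\alpha(\zeta)}z,\qquad e^{i\alpha(\zeta)}=E(\zeta):=\frac{\zeta^2+i}{\zeta^2-i}.$$
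On $\mathbb R^2$ it is a diffeomorphism that preserves area and $|z|$. For small $v\in\mathbb R^2$, we construct positive measures $\nu_v,\nu_v'$ on a fixed disc, each with an atom at $v$, such that $\hat\nu_v=\hat\nu'_v\circ\psi$.

**Step I: angular modes.** Expand $e^{v\cdot R_\alpha z}=\sum_{k\in\mathbb Z}f_k(z)e^{ik\alpha}$. Then $f_k\circ\psi=E(\zeta)^kf_k$. The Taylor terms of the exponential of degree below $n=|k|$ do not contribute to $f_k$. For $|v|\le1$, Taylor's remainder therefore gives
$$|f_k(z)|\le\frac{(|v||z|)^n}{n!}\,e^{|\operatorname{Re}z|}.\tag{12}$$

**Step II: cancelling the poles.** The Laplace transform of a smooth radial probability density with small support has the form $\beta(\zeta)$, with $\beta$ entire. We may assume that $|\beta|\ge1/2$ on $|\zeta|\le2$ and that $|\beta(\zeta)|\le C(1+|z|)^{-12}e^{|\operatorname{Re}z|}$.

Let $H_n$ be the polynomial of degree below $4n$ that matches $\beta(\zeta/n^2)^{-n}$ to order $n$ at each root of $\zeta^4+1$. In the variable $\zeta/n^2$, the nodes lie in the unit disc and the function is bounded by $2^n$ on the disc of radius $2$. Newton's interpolation formula gives $|H_n(\zeta)|\le C^n(1+|z|/n)^{8n}$.

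Put $\gamma_n=\beta(\zeta/n^2)^nH_n(\zeta)$. Then $1-\gamma_n$ is divisible by $(\zeta^4+1)^n$. Use (12), $n!\ge(n/3)^n$ and $(1+|z|/n)^n\ge1+|z|$. For some $\delta>0$ and all $|v|\le\delta$, we obtain
$$|\gamma_nf_{\pm n}|\le4^{-n}(1+|z|)^{-3}e^{2|\operatorname{Re}z|}.\tag{13}$$

**Step III: two Laplace transforms.** Define
$$F'=e^{v\cdot z}-\sum_{k\ne0}\gamma_{|k|}f_k,\qquad F=f_0+\sum_{k\ne0}E^k(1-\gamma_{|k|})f_k .$$
Every term is entire, and $F=F'\circ\psi$ wherever $\zeta$ is real.

Where $|\zeta|\ge2$ we have $|E^{\pm1}|\le2$. There, (12)–(13) bound the $k$-th term of $F$ by $C2^{-|k|}e^{5|z|}$. This bound extends to $\mathbb C^2$ with a larger constant. Indeed, along $z+(s,0)$ the function $\zeta$ is a monic quadratic in $s$. So $|\zeta|\ge4$ on one of the circles $|s|=2,6,10$, and the maximum principle applies. Thus $F$ and $F'$ are entire of exponential type at most $5$.

On $i\mathbb R^2$ we have $|E|=1$, $\psi(z)\in i\mathbb R^2$ and $|\psi(z)-z|\le2|z|^{-3}$. By (13), both $F-e^{v\cdot z}$ and $F'-e^{v\cdot z}$ are $O((1+|z|)^{-3})$ there. The Paley–Wiener theorem (Stein and Weiss, 1971, Chapter III, §4) states that an entire function of exponential type at most $5$ that is square integrable on $i\mathbb R^2$ is the Laplace transform of a function supported in the disc $\mathbb D$ of radius $5$. By Fourier inversion, the two functions obtained here are bounded uniformly in $v$.

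Take their real parts, and add to each the same large multiple of $1_{\mathbb D}$. The Laplace transform of $1_{\mathbb D}$ is radial and hence invariant under $\psi$. Adding the point mass at $v$ gives the required measures $\nu_v,\nu_v'$.

**Step IV: the models.** Let $\mu_v\propto\nu_v/\phi$ and $\mu_v'\propto\nu_v'/\phi$ be probability measures. Then $\phi*\mu_v\propto e^{-|z|^2/2}\hat\nu_v$, so $\psi$ carries $\phi*\mu_v$ to $\phi*\mu_v'$.

Let $z_1$ be Gaussian and $x_t=z_t$. Given the past, draw $y_t\sim\mu_v$ with $v=\frac\delta2\tanh(z_{t-1})$, taken coordinatewise. The process $z_t'=\psi(z_t)$ has transitions $\phi*\mu_v'$, and with emission $\psi^{-1}$ it gives an equivalent model. Both models have means in $\mathbb D$, and in both the atom at $v$ verifies A4. ∎

## D Proof of Theorem 3.5

We use the following property of a model.

**(P)** Suppose $K\subset\mathbb C^m$ is compact, $U$ is an open ball, and an affine function $\ell$ satisfies $\inf_U|\ell|>\|\ell\|_K$. Then there is no constant $C$ with $\|p_g\|_U\le C\|p_g\|_K$ for all $g$.

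### D.1 From algebraic to affine

**Lemma D.1.** *Let $\theta$ be rich and satisfy (P). Suppose that, with positive probability, $\mathbb E[e^{a|z_t|}\mid u]<\infty$ for all $a$. Then $z_t$ is an affine function of the state of every equivalent model.*

*Proof.* By Proposition A.3, $\Gamma$ is algebraic. Suppose that it has two sheets $\chi,\tilde\chi$ over a small ball. At a generic location, (2) gives
$$p_g\circ\chi=\frac{p\circ\chi}{p\circ\tilde\chi}\;p_g\circ\tilde\chi,$$
the factor is bounded, and $\chi$ is a submersion. Shrink the ball so that the two images lie close to distinct points. This contradicts (P). So $\Gamma$ is the graph of a rational map $\chi$ of generic rank $m$.

Suppose that a coordinate $\chi_l$ is not polynomial. Choose a point $z_*'$ at which its reduced denominator vanishes and its numerator does not. On a generic complex line through $z_*'$, take a circle about $z_*'$ that avoids the poles of $\chi$ and the zeros of $p\circ\chi$. Let $K$ be the image under $\chi$ of a small compact neighbourhood of this circle.

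By (2), $|p_g'|\le C\|p_g\|_K$ on that neighbourhood. The maximum principle on parallel discs gives the same bound near $z_*'$. Arbitrarily close to $z'_*$ there is a closed ball on which $p'\ne0$, $\chi$ is a holomorphic submersion, and $|\chi_l|>1+\|z_l\|_K$. Its image contains a ball $U$, and (2) gives $\|p_g\|_U\le C'\|p_g\|_K$. This contradicts (P).

Hence $z_t=\chi(z_t')$ with $\chi$ polynomial. Given $u$, the density of $z_t'$ is at least a positive multiple of $e^{-|z'|^2}$. If $\deg\chi\ge2$, then $|\chi(z')|\ge c|z'|^2$ on the far part of an open real cone. This makes $\mathbb E[e^{a|z_t|}\mid u]$ infinite for large $a$, a contradiction. ∎

The moment condition holds in all three cases of the theorem. It remains to verify richness and (P).

### D.2 A determinant criterion

Let $E$ be an event determined by $u$ on which $y_t$ is bounded. For $g$ supported in $E$, put $M_\alpha(g)=\mathbb E[g\,\phi(y_t)\,y_t^\alpha]$. Let $D_N=\binom{N+m}{m}$.

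**Lemma D.2.** *Suppose that, for some $C$ and infinitely many $N$, there are functions $g_\beta$, $|\beta|\le N$, supported in $E$, with*
$$\|g_\beta\|\le e^{CN},\qquad \big|\det\big(M_\alpha(g_\beta)\big)_{|\alpha|,|\beta|\le N}\big|\ge e^{-CND_N}.$$
*Then $\theta$ is rich and satisfies (P).*

*Proof.* All singular values of the matrix are at most $e^{O(N)}$. So, for each $\eta>0$, all but $\eta D_N$ of them are at least $e^{-C_\eta N}$. Identify a vector $(M_\alpha)$ with the polynomial $\sum_{|\alpha|\le N}M_\alpha z^\alpha/\alpha!$. The left singular vectors of these singular values span a space $\mathcal P_N$ of polynomials, of codimension at most $\eta D_N$.

Let $P\in\mathcal P_N$ have degree at most $N/2$, and let $\mathbb B$ be the unit ball. There is $g$, depending linearly on $P$, such that $P$ is the degree-$N$ Taylor polynomial of $e^{z\cdot z/2}p_g$ and $\|g\|\le e^{O(N)}N^{N/2}\|P\|_{\mathbb B}$. Since $y_t$ is bounded on $E$, the Taylor remainder is at most $e^{O(N)}N^{-N}\|g\|$ on any fixed compact set. On such a set, for large $N$,
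$$|e^{z\cdot z/2}p_g-P|\le N^{-N/3}\|P\|_{\mathbb B}.\tag{14}$$
For small $\eta$, these polynomials form a space of dimension at least $cN^m$. This proves richness.

For (P), scale $\ell$ so that $\|\ell\|_K\le1<\sigma\le\inf_U|\ell|$. Cauchy's estimates give $C_0$ with $\|S\|_{K\cup\mathbb B}\le C_0^{\deg S}\|S\|_U$ for every polynomial $S$. Choose $\epsilon\in(0,1)$ with $C_0^\epsilon<\sigma$, and put $n=\lfloor N/4\rfloor$.

For sufficiently small $\eta$, a dimension count gives a nonzero $P=\ell^nS\in\mathcal P_N$ with $\deg S\le\epsilon n$. Normalise so that $\|S\|_U=1$. Then
$$\|P\|_U\ge\sigma^n,\qquad\|P\|_K\le C_0^{\epsilon n},\qquad\|P\|_{\mathbb B}\le e^{O(N)}.$$
By (14), $\|p_g\|_U/\|p_g\|_K\to\infty$. ∎

### D.3 The three cases

**Case (i).** Lemma A.2 gives richness. We show that the functions $p_g$ are dense among entire functions for locally uniform convergence.

Let a compactly supported measure $\varrho$ on $\mathbb C^m$ annihilate every $p_g$. The function $k(y)=\int\phi(z-y)\varrho(dz)$ is bounded and real-analytic, and $\mathbb E[k(y_t)\mid u]=0$. Its real and imaginary parts therefore vanish. Differentiating $k(y)/\phi(y)$ at $y=0$ shows that $\varrho$ annihilates every polynomial multiple of $e^{-z\cdot z/2}$, and hence every entire function. The Hahn–Banach theorem gives density.

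A bound violating (P) would now extend to all the powers $\ell^n$, which is impossible.

**Case (ii).** Choose $B$ so that the law of $h(z_1)$ on $E=\{|h(z_1)|\le B\}$ is not singular, and take $g_\beta=1_E\,h(z_1)^\beta$. The determinant $\Delta_N(\vartheta)$ in Lemma D.2 is entire in $\vartheta$. By Hadamard's inequality, the subharmonic functions
$$w_N(\vartheta)=\frac{\log|\Delta_N(\vartheta)|}{ND_N}$$
are locally uniformly bounded above.

At $\vartheta=0$, the matrix is the Gram matrix of the monomials for a measure that dominates a multiple of Lebesgue measure on a bounded set $S$ of positive measure. The Remez inequality (Brudnyi and Ganzburg, 1973) states that a real polynomial of degree $N$ satisfies $\|P\|_{\mathcal B}\le(4m|\mathcal B|/|S'|)^N\|P\|_{S'}$ for every real ball $\mathcal B$ and measurable $S'\subset\mathcal B$. Apply it to the part of $S$ where $P^2$ is at most twice its mean over $S$, which has at least half the measure of $S$. It follows that the least eigenvalue of the Gram matrix is at least $e^{-O(N)}$. So $w_N(0)$ is bounded below.

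By the Brelot–Cartan theorem (Ransford, 1995, §3.4), the upper semicontinuous regularisation of $\limsup_Nw_N$ is subharmonic and equals $\limsup_Nw_N$ outside a polar set. It is finite at $0$, so it is finite outside a polar set. Polar sets have Hausdorff dimension zero. At every remaining real $\vartheta$, Lemma D.2 applies.

**Case (iii).** Choose a set $S$ with $\Pr(z_{t-1}\in S)>0$ on which $m_{k_0}$ is bounded and $G=\mathbb E[qq^\top\mid z_{t-1}]$ has a bounded inverse. The bounded function $a(u)=1_S(z_{t-1})\,(G^{-1}q)_{k_0}$ satisfies $\mathbb E[a\,q_k\mid z_{t-1}]=1_S\,\delta_{kk_0}$. For any square-integrable function $g$ of $z_{t-1}$,
$$p_{ag}(z)=\mathbb E\big[1_S\,g\;\mathcal N(z;m_{k_0}(z_{t-1}),\Sigma_{k_0})\big].$$

These are test functions of a model with a single regime. Its mean $m_{k_0}(z_{t-1})$ has an absolutely continuous law, since the analytic Jacobian determinant vanishes only on a null set. The Gram matrix estimate from Case (ii) and Lemma D.2 give richness and (P) for these functions. Both properties are unchanged by linear changes of coordinates, and $\|ag\|\le\|a\|_\infty\|g\|$. They therefore hold for $\theta$.

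In each case, Lemma D.1 completes the proof. ∎
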